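\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Err}{Err}
\newcommand{\ldim}{\operatorname{L-Dim}}

\title{Multiclass Learnability and the Number of Hypotheses\\ a Learner Considers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many different hypotheses a multiclass learner must output as its training set ranges over the halves of a sample of size $2m$. This count underlies the algorithm-dependent growth function of Daniely, Sabato, Ben-David and Shalev-Shwartz, and their principle that good learners consider few hypotheses. We show that for every learnable class and every accuracy, the optimal count is of order $m^j$ for an \emph{integer} $j$, which is the same in the realizable and agnostic cases. Rates such as $\ln m$, $\sqrt m$ and $m^{3/2}$ are never optimal. With finitely many labels, we bound $j$ between two combinatorial ranks and determine it for a wide family of classes. It vanishes at all accuracies exactly when the Littlestone dimension is finite. With infinitely many labels, polynomial growth can fail for all learners at once: the worst-case exponent for DS dimension $d$ and error $\epsilon$ is $\Theta(d\ln(1/\epsilon))$.
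\end{abstract}

\section{Introduction}

In multiclass prediction, a learner receives labeled examples and must assign to each new instance one of many possible labels. When there are two labels, the standard explanation of why this can be done is a counting argument. By Sauer's lemma, a class of finite VC dimension has only polynomially many behaviors on a double sample, so one union bound handles every Empirical Risk Minimizer (ERM).

\citet{DSBS} showed that this explanation breaks down when there are many labels, since one ERM may learn a class that another fails to learn. They proposed to count only the hypotheses that a particular learner can return for a fixed target. Their \emph{algorithm-dependent growth function} counts the behaviors of these hypotheses on a double sample. They proved that it controls generalization, and they suggested keeping the number of hypotheses small as a principle for designing learners.

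This raises a question that we have not found in the literature: \emph{for a given class, how small can this number be made?} One might expect almost any rate to occur. The classical growth function can have a fractional exponent \citep{Assouad}, and here we also optimize over all learners. We show that the answer is rigid. Let $N_\ca(m)$ be the largest number of hypotheses that a learner $\ca$ outputs on the halves of a sample of size $2m$.
\begin{itemize}
\item For every learnable class and every $\epsilon$ there is an integer $j$ with two properties. Some learner has excess error $\epsilon+o(1)$ and $N_\ca(m)=O(m^j)$, even in the agnostic case. Every learner with error below $\epsilon$ has $N_\ca(m)\ge (m/j)^j$, even in the realizable case.
\item With finitely many labels, $j$ is at most the Natarajan dimension and at most the integer part of the classical growth exponent. For small $\epsilon$ it is at least the number of independent thresholds in the class. It equals that number whenever the class omits one simple configuration.
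\item With infinitely many labels, $j$ can be $\Theta(d\ln(1/\epsilon))$, where $d$ is the DS dimension, and it is never larger. In particular, there is a class of DS dimension one for which no successful learner has a polynomial algorithm-dependent growth function.
\end{itemize}

Two lines of earlier work are closest to ours. The first is global stability \citep{ABLMM,CMY}, which asks a learner to output one particular accurate hypothesis with constant probability. This turns out to be the case $j=0$. In general, $j$ is the number of training examples that must be held fixed before a learner becomes globally stable. The second is sample compression. Multiclass learnability does not imply compression of bounded size \citep{Pabbaraju24}, and the optimal size in the worst case is $\Theta(d\ln m)$ \citep{Pabbaraju26}. Compression is one way of obtaining a small growth function, whereas our lower bounds apply to all learners.

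\subsection*{Paper Overview}

Section~\ref{sec:notation} gives the definitions, and Section~\ref{sec:known} collects the upper bounds that follow from known results. Section~\ref{sec:integer} begins with an example in which every exact ERM considers exponentially many hypotheses, although an approximate ERM needs only a bounded number. We therefore allow a small empirical error, and prove that the optimal exponent is an integer. Section~\ref{sec:finite} studies this integer for finitely many labels, and Section~\ref{sec:infinite} for infinitely many. Section~\ref{sec:discussion} states what remains open.

\section{Problem Setting and Notation}\label{sec:notation}

Let $\cx$ and $\cy$ be countable, let $k=|\cy|$ and $\cz=\cx\times\cy$, and let $\ch\subseteq\cy^\cx$ be nonempty. A function $f$ \emph{fits} the example $(x,y)$ if $f(x)=y$. A \emph{sample} is a finite sequence of examples. We write $\Err_\cd(f)$ for the probability that $f$ does not fit an example drawn from $\cd$, and $\Err_S(f)$ for the fraction of entries of $S$ that it does not fit. We set $\Err_\cd(\ch)=\inf_{h\in\ch}\Err_\cd(h)$. A sample or a distribution is \emph{realizable} if some $h\in\ch$ has zero error on it.

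A \emph{learner} is a function $\ca$ from samples to $\cy^\cx$. It is \emph{proper} if its values lie in $\ch$. Its error at sample size $m$ is
\[
e_\ca(m)=\sup_{\cd\text{ realizable}}\ \E_{S\sim\cd^m}\Err_\cd(\ca(S)).
\]
We say that $\ca$ \emph{learns} $\ch$ if $e_\ca(m)\to0$. A learner is \emph{$\epsilon$-fitting} if $\Err_S(\ca(S))\le\min_{h\in\ch}\Err_S(h)+\epsilon$ for every sample $S$. Thus an ERM is a proper $0$-fitting learner.

\begin{definition}[Hypothesis count and growth function]
For a sample $S$ of length $2m$, let
\[
O_\ca(S)=\{\ca(S'): S'\text{ is a subsequence of $S$ of length }m\}.
\]
The \emph{realizable hypothesis count} $N^r_\ca(m)$ is the maximum of $|O_\ca(S)|$ over realizable $S$. The \emph{agnostic hypothesis count} $N^a_\ca(m)$ is the maximum over all $S$. The \emph{algorithm-dependent growth functions} $\Pi^r_\ca(m)$ and $\Pi^a_\ca(m)$ of \citet{DSBS} are obtained by identifying functions that agree on all instances of $S$.
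\end{definition}

Clearly $\Pi^r_\ca\le N^r_\ca\le N^a_\ca$ and $\Pi^a_\ca\le N^a_\ca$. We use the following variant of the Double Sampling Lemma of \citet{DSBS}.

\begin{lemma}\label{lem:double}
If $\ca$ is $\epsilon$-fitting, then for every distribution $\cd$,
\[
\E_{S\sim\cd^m}\Err_\cd(\ca(S))\le \Err_\cd(\ch)+\epsilon+\sqrt{2\ln(\Pi^a_\ca(m))/m}.
\]
For realizable $\cd$ the same holds with $\Pi^r_\ca$.
\end{lemma}
\begin{proof}
Draw $2m$ examples in $m$ consecutive pairs. Let independent random signs $\sigma_i$ send one member of each pair to $S$ and the other to a test sample. Given the $2m$ examples, the test error minus the training error equals $\frac1m\sum_i\sigma_iv_i$, where $v$ belongs to a fixed set of at most $\Pi_\ca(m)$ vectors in $[-1,1]^m$. By the maximal inequality for sub-Gaussian variables, its expectation is at most $\sqrt{2\ln(\Pi_\ca(m))/m}$. The expected training error is at most $\Err_\cd(\ch)+\epsilon$.
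\end{proof}

We need three theorems from Ramsey theory. An \emph{ordered graph} is a graph with a linear order on its vertices. Copies of ordered graphs are induced and preserve the order.

\begin{theorem}\label{thm:ramsey}
Fix positive integers $n,s,q$.
\begin{enumerate}
\item[(a)] \citep[see][]{GRS} For any finite set of colors there is $Q$ such that every coloring of $\binom{[Q]}{s}^n$ is constant on $\binom{W_1}{s}\times\dots\times\binom{W_n}{s}$ for some sets $W_i$ of size $q$.
\item[(b)] \citep{Rado} There is $Q$ with the following property. For every function $\chi$ on $[Q]^n$, with any range, there are sets $W_i\subseteq[Q]$ of size $q$ and a set $I\subseteq[n]$ such that for $a,a'\in W_1\times\dots\times W_n$, we have $\chi(a)=\chi(a')$ if and only if $a_i=a'_i$ for all $i\in I$.
\item[(c)] \citep{NR,AH} For any finite ordered graph $B$ and any finite set of colors there is a finite ordered graph $C$ with the following property. For every coloring of the $s$-subsets of $C$, there is a copy of $B$ in which the color of an $s$-subset depends only on the isomorphism type of the ordered graph it induces.
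\end{enumerate}
\end{theorem}

\section{Upper Bounds from Known Results}\label{sec:known}

We first recall the relevant dimensions. The \emph{Natarajan dimension} $d_N(\ch)$ is the largest number of instances on which the restriction of $\ch$ contains a product of two-element label sets. A \emph{pseudo-cube} is a finite nonempty subset of $\cy^d$ in which every vector has, for every coordinate, a neighbor that differs from it in that coordinate only. The \emph{DS dimension} \citep{DS} is the largest number of instances on which the restriction of $\ch$ contains a pseudo-cube. It is finite exactly when $\ch$ is learnable \citep{BCDMY}. The \emph{Littlestone dimension} $\ldim(\ch)$ equals the optimal deterministic mistake bound in realizable online learning \citep{DSBS}.

Suppose that $k$ and $d_N$ are finite. Then $\ch$ has at most $m^{d_N}k^{2d_N}$ restrictions to any $m$ instances \citep{Natarajan}, so every ERM has a polynomial growth function. Moreover, empirical errors converge to true errors uniformly over $\ch$ and over all distributions \citep{BCHL}.

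For arbitrary $k$, \citet{Pabbaraju26} proved that a class of DS dimension $d$ has a learner that attains error $\epsilon$ with probability $1-\delta$ from $O((d+\ln(1/\delta))/\epsilon)$ realizable examples. The usual passage from boosting to compression \citep{Freund,DMY} then gives the following bound.

\begin{theorem}\label{thm:boost}
There is an absolute constant $C$ such that for every class of DS dimension $d\ge1$ and every $\epsilon\in(0,\frac12]$, some $\epsilon$-fitting learner has $N^a_\ca(m)\le(2m)^{Cd\ln(1/\epsilon)}$.
\end{theorem}
\begin{proof}
Let $R$ be a longest realizable subsequence of the input. If $R$ is empty, return a fixed function. Otherwise it suffices to fit all but an $\epsilon$ fraction of $R$. For any weights on $R$, the learner just quoted has weighted error at most $1/4$ on some input of $O(d)$ entries of $R$. Start with unit weights. In each of $t$ rounds, choose such a hypothesis and double the weights of the entries it misses. Return the plurality vote.

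The final total weight is at most $|R|(5/4)^t$, and an entry missed by the vote has weight at least $2^{t/2}$. The vote therefore misses at most a $0.9^t$ fraction of $R$. We take $t=O(\ln(1/\epsilon))$. The output is determined by a sequence of $O(dt)$ entries of the sample.
\end{proof}

\section{The Optimal Number of Hypotheses}\label{sec:integer}

We start by showing that the principle of considering few hypotheses has no converse for exact ERM learners. The same example shows how much a small empirical error can save.

\begin{example}[A Large Gap Between Exact and Approximate ERM]\label{ex:erm}
For each $n\ge1$, let $K_n$ be an ordered set of $n$ points and let $U_n$ be a copy of $[n]\times\{0,1\}$. Let $\cx$ be the disjoint union of all these sets. Let $E$ be either a singleton in $K_n$ or a set $E_\sigma=\{(i,\sigma_i):i\in[n]\}\subseteq U_n$ with $\sigma\in\{0,1\}^n$. Define $h_E$ to take the label $E$ on $E$ and the label $n$ on $\cx\setminus E$. The class of all these functions has the following properties.
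\begin{enumerate}
\item Some ERM learns it.
\item Every ERM has $\Pi^r_\ca(m)\ge(5/4)^{\lfloor m/2\rfloor}$.
\item For every $\epsilon>0$, some proper $\epsilon$-fitting learner has bounded $N^r_\ca$.
\end{enumerate}
\end{example}
\begin{proof}
A label of the form $E$ identifies the target, and our learners return the target when they see one. In any other realizable sample, all labels equal some $n$. On samples that are not realizable, our learners return any empirical minimizer.

For the first claim, return $h_{\{x\}}$ for an unseen $x\in K_n$ if there is one, and any consistent hypothesis otherwise. If the set of the target has mass $p$, it contributes at most $p(1-p)^m\le1/m$ to the expected error. Some point of mass at least $\eta$ is unseen with probability at most $e^{-\eta m}/\eta$, so the point $x$ contributes $O(\ln(m)/m)$. Any remaining error is on unseen points of $U_n$, and it occurs only if all of $K_n$ was seen.

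If $n\le 8m/\ln m$, the expected unseen mass in $U_n$ is at most $2n/m\le16/\ln m$. Suppose that $n>8m/\ln m$. At least $n/2$ points of $K_n$ have mass at most $2/n$, so the expected number of unseen points of $K_n$ is $\lambda\ge\frac n2e^{-4m/n}\ge4\sqrt m/\ln m$. The events that different points are unseen are pairwise negatively correlated. By Chebyshev's inequality, all of $K_n$ is seen with probability at most $1/\lambda$. Hence $e_\ca(m)=O(1/\ln m)$.

For the second claim, let $m\ge2$ and $n=\lfloor m/2\rfloor$. Let $S_\sigma$ list $K_n$, then the points $(i,1-\sigma_i)$, and then copies of a fixed point of $K_n$ up to length $2m$, all with label $n$. For $J\subseteq[n]$, form a subsequence of length $m$ from $K_n$, the points with $i\in J$, and enough copies. On it, an ERM returns some $h_{E_\tau}$ for which $\Delta=\{i:\tau_i\ne\sigma_i\}$ is disjoint from $J$. Different $\tau$ give different restrictions to $S_\sigma$.

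For fixed $\sigma$ and uniform $J$, each $\tau$ is returned with probability at most $2^{-|\Delta|}$. Hence $\Pi^r_\ca(m)\ge\E_J2^{|\Delta|}$. Now let $\sigma$ be uniform as well. Since $\tau$ depends only on $J$ and $\sigma|_J$, the indices belong to $\Delta$ independently with probability $1/4$. Thus $\E\, 2^{|\Delta|}=(5/4)^n$.

For the third claim, if $n\ge1/\epsilon$, return $h_{\{x\}}$ for the first $x\in K_n$ of empirical frequency at most $\epsilon$. This is one of the first $\lceil1/\epsilon\rceil$ points. If $n<1/\epsilon$, return any consistent hypothesis, which is one of at most $n+2^n$.
\end{proof}

We now state the main result. We interpret $(m/j)^j$ as $1$ when $j=0$.

\begin{theorem}[The Exponent Is an Integer]\label{thm:integer}
For every learnable class $\ch$ and every $\epsilon\in(0,1)$ there is an integer $j=j_\ch(\epsilon)\ge0$ such that:
\begin{enumerate}
\item Some $\epsilon$-fitting learner $\cb$ has $N^a_\cb(m)\le Cm^j$ for all $m$, where $C$ depends only on $\ch$ and $\epsilon$. Its expected excess error on every distribution is at most $\epsilon+O(\sqrt{\ln(m)/m})$.
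\item For every learner $\ca$ and every $m$ with $e_\ca(m)<\epsilon$, we have $N^r_\ca(m)\ge(m/j)^j$.
\end{enumerate}
If a proper learner learns $\ch$, the same statement holds among proper learners, with a possibly larger integer.
\end{theorem}

The proof passes through a relaxation of global stability.

\begin{definition}[Stability after $j$ examples]
A map $F:\cz^n\to\cy^\cx$ is \emph{$(j,\epsilon)$-stable} if there is $\rho>0$ with the following property. For every finitely supported realizable $\cd$, there are a set $I\subseteq[n]$ with $|I|\le j$, examples $(z_i)_{i\in I}$ in the support of $\cd$, and a function $f$ with $\Err_\cd(f)\le\epsilon$, such that
\[
\Pr_{T\sim\cd^n}\big(F(T)=f\ \big|\ T_i=z_i\text{ for all }i\in I\big)\ge\rho.
\]
\end{definition}

\begin{lemma}\label{lem:count}
If $F$ is $(j,\epsilon)$-stable, then some $\epsilon$-fitting learner $\cb$ outputs only values of $F$ and has $N^a_\cb(m)\le1+(2/\epsilon)^nm^j/\rho$.
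\end{lemma}
\begin{proof}
Given a sample of length $m$, let $R$ be a longest realizable subsequence. The least empirical error in $\ch$ is $1-|R|/m$. If $|R|\le\epsilon m$, every function is within $\epsilon$ of this, and $\cb$ returns a fixed value of $F$. Otherwise, let $\cd$ be uniform on the entries of $R$. By stability, there is $f$ with $\Err_R(f)\le\epsilon$ and $\Pr_{T\sim\cd^n}(F(T)=f)\ge\rho m^{-j}$. The learner returns such an $f$, so it is $\epsilon$-fitting.

Fix a sample of length $2m$ and let $\mathcal U$ be uniform on its entries. If the input is a half of this sample and $|R|>\epsilon m$, then $\mathcal U\ge\frac\epsilon2\cd$ pointwise. The output $f$ therefore satisfies
\[
\Pr_{T\sim\mathcal U^n}(F(T)=f)\ge(\epsilon/2)^n\rho m^{-j}.
\]
These events are disjoint for different $f$, and $\mathcal U$ does not depend on the chosen half.
\end{proof}

To establish stability, we look for two inputs that share few examples and give the same output. Given examples $z_1,\dots,z_L$ and $a\in[L]^n$, write $z_a=(z_{a_1},\dots,z_{a_n})$. A \emph{$j$-collision} is a pair $a,a'\in[L]^n$ such that:
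\begin{itemize}
\item the set $I=\{i:a_i=a'_i\}$ has size at most $j$;
\item $a$ and $a'$ together use $2n-|I|$ distinct indices;
\item $F(z_a)=F(z_{a'})$, and this function has error at most $\epsilon$ on $\cd$.
\end{itemize}

\begin{lemma}\label{lem:collision}
Suppose there are $L$ and $\beta>0$ such that, for every finitely supported realizable $\cd$, a draw of $L$ independent examples contains a $j$-collision with probability at least $\beta$. Then $F$ is $(j,\epsilon)$-stable.
\end{lemma}
\begin{proof}
Some fixed pair $a,a'$ is a $j$-collision with probability at least $\rho=\beta/L^{2n}$. Fix values of the shared examples under which the conditional probability is still at least $\rho$. The two outputs are now independent and have a common distribution $(p_f)$. Summing over functions of error at most $\epsilon$ gives $\sum p_f^2\ge\rho$, so one of these functions has $p_f\ge\rho$.
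\end{proof}

We find collisions in arrays of examples. A \emph{transversal} of an array with $n$ rows is a sample formed by taking one entry from each row, in order. The next lemma is the convexity argument of \citet{Erdos}.

\begin{lemma}\label{lem:box}
Let $G\subseteq\cz^n$ have probability at least $p$ under $\cd^n$. With probability at least $p^{Q^n}$, all transversals of an $n\times Q$ array of independent examples lie in $G$.
\end{lemma}
\begin{proof}
Start with one entry in each row, and enlarge the rows to $Q$ entries one at a time. Conditioned on the other rows, an enlargement raises the probability of success to the power $Q$. By Jensen's inequality, the unconditional probability is then at least the $Q$th power of its previous value.
\end{proof}

The following lemma plays the role of Sauer's lemma. It turns an inequality at a single sample size into a polynomial bound at all sample sizes.

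\begin{lemma}[The Jump Lemma]\label{lem:jump}
Let $j\ge0$ be an integer. Suppose that for some learner $\ca$ and some $n$,
\[
e_\ca(n)<\epsilon\qquad\text{and}\qquad N^r_\ca(n)<\Big(\frac n{j+1}\Big)^{j+1}.
\]
Then the restriction of $\ca$ to $\cz^n$ is $(j,\epsilon)$-stable. For $j=0$, the second assumption can be replaced by $\Pi^r_\ca(n)\le n/2$.
\end{lemma}
\begin{proof}
The assumption implies $n>j+1$. Let $q=\lfloor n/(j+1)\rfloor+1\ge2$, and take $Q$ from Theorem~\ref{thm:ramsey}(b). Fix a finitely supported realizable $\cd$. By Markov's inequality, $\ca$ has error at most $\epsilon$ with probability at least $p=1-e_\ca(n)/\epsilon>0$. By Lemma~\ref{lem:box}, with probability at least $p^{Q^n}$ it has error at most $\epsilon$ on every transversal of a random $n\times Q$ array. By Lemma~\ref{lem:collision}, it suffices to find a $j$-collision in every such array with entries in the support of $\cd$.

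Apply Theorem~\ref{thm:ramsey}(b) to the outputs of $\ca$ on the transversals. We obtain $q$ columns in each row and a set $I$ of rows, such that two transversals within these columns have the same output exactly when they choose the same columns in the rows of $I$.

Suppose that $|I|\ge j+1$. Going row by row, list all $q$ entries in $j+1$ rows of $I$, and one of the $q$ entries in each remaining row. This is a realizable sample of length $n+(j+1)(q-1)\le2n$, and we pad it to length $2n$ by repeating an entry. Its subsequences include $q^{j+1}$ transversals with distinct outputs. Since $q>n/(j+1)$, this contradicts the assumption. Hence $|I|\le j$. Two transversals that use the same columns in $I$ and different columns elsewhere form a $j$-collision.

For the last assertion, take $q=\lfloor n/2\rfloor+1$ instead. If $I$ is nonempty, varying one row gives $q$ distinct functions. Any $q$ distinct functions are distinguished by some $q-1$ instances. Append these instances, labeled by a target for $\cd$. The sample has length at most $n+2(q-1)\le2n$, so $\Pi^r_\ca(n)\ge q>n/2$, a contradiction.
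\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Let $j$ be the least nonnegative integer for which some $\epsilon$-fitting learner has $N^a(m)=O(m^j)$. Such an integer exists. Indeed, any learner with $e_\ca(n)<\epsilon$ gives an $(n,\epsilon)$-stable map, with $I=[n]$ and $\rho=1$, and Lemma~\ref{lem:count} applies. The first part now follows from Lemma~\ref{lem:double}.

The second part is trivial for $j=0$. If it failed for $j\ge1$, Lemma~\ref{lem:jump} would give a $(j-1,\epsilon)$-stable map, and Lemma~\ref{lem:count} would contradict the minimality of $j$. Both lemmas preserve properness, so the same argument works among proper learners.
\end{proof}

Define the \emph{exponent of $\ch$} by $j_\ch=\sup_{\epsilon}j_\ch(\epsilon)$. It describes the learners whose error tends to zero.

\begin{corollary}\label{cor:exponent}
For every learnable class,
\[
\min_{\ca\text{ learns }\ch}\ \limsup_{m\to\infty}\frac{\ln N^r_\ca(m)}{\ln m}=j_\ch\in\{0,1,2,\dots\}\cup\{\infty\}.
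\]
The same holds with $N^a_\ca$ and agnostic learners. Moreover, $j_\ch$ is the least $j$ for which $(j,\epsilon)$-stable maps exist for all $\epsilon>0$, and is infinite if there is no such $j$.
\end{corollary}
\begin{proof}
The lower bound is the second part of Theorem~\ref{thm:integer}. If $j_\ch$ is finite, use the learner from the first part with accuracy $\epsilon_m$, where $\epsilon_m\to0$ so slowly that its constant $C$ is $m^{o(1)}$. By Lemma~\ref{lem:double}, its expected excess error tends to zero uniformly over all distributions. For the last statement, one direction is Lemma~\ref{lem:count}. For the other, apply Lemma~\ref{lem:jump} to the learner just constructed, with $j=j_\ch$ and $n$ large.
\end{proof}

\section{Learning with Finitely Many Labels}\label{sec:finite}

In this section $k$ and $d_N(\ch)$ are finite. We relate the exponent to configurations in $\ch$.

\begin{definition}[Chain rank and mixed rank]
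A \emph{pattern} with $u$ rows and length $\ell$ consists of examples $z_{i,v}$, for $i\in[u]$ and $v\in[\ell]$, where each row is declared to be a \emph{chain} or a \emph{star}. For every $t\in[\ell]^u$ there must be $h_t\in\ch$ such that
\[
h_t\text{ fits }z_{i,v}\iff
\begin{cases}v\le t_i&\text{if row $i$ is a chain},\\ v=t_i&\text{if row $i$ is a star.}\end{cases}
\]
The \emph{mixed rank} $r(\ch)$ is the largest $u$ for which there are patterns with $u$ rows of every length. The \emph{chain rank} $c(\ch)$ is defined in the same way, with all rows chains.
\end{definition}

These ranks are versions, for a single class, of the model-theoretic dp-rank and op-dimension \citep[see][]{GH15}. The appearance of integer exponents along indiscernible sequences is known in that setting \citep{GH14}.

A pattern gives $\ell^u$ restrictions to at most $u\ell$ instances. So if $\ch$ has $O(m^\alpha)$ restrictions to every $m$ instances, then $r(\ch)\le\lfloor\alpha\rfloor$. In particular, $r(\ch)\le d_N(\ch)$.

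\begin{definition}[Perforated chain]
Examples $z_1,\dots,z_\ell$ form a \emph{perforated chain} if for all $1\le a<b\le\ell$, some $h\in\ch$ fits exactly those $z_v$ with $v\le a$ or $v=b$.
\end{definition}

\begin{theorem}\label{thm:finite}
We have
\[
c(\ch)\le j_\ch\le r(\ch).
\]
If the perforated chains of $\ch$ have bounded length, then $j_\ch=c(\ch)$. Both upper bounds are attained by proper learners. The lower bound also holds for the growth function: if $c=c(\ch)\ge1$ and $e_\ca(m)<1/(2c)$, then $\Pi^r_\ca(m)\ge(m/(2c))^c$.
\end{theorem}

\subsection{The Upper Bound}

We break ties by a fixed well-ordering of $\ch$, as do \citet{SZ}. We show that on a suitable array, the first consistent hypothesis depends on few examples.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:finite}]
Fix $\epsilon$, and write $r=r(\ch)$, $c=c(\ch)$ and $s=r+1$. Choose $\ell\ge2$ so that no pattern of length $\ell$ has $r+1$ rows, and none has $c+1$ chain rows. If perforated chains have bounded length, also take $\ell$ larger than that bound.

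By uniform convergence, there is $n_0$ such that for every realizable $\cd$, a sample of size $n_0$ is \emph{good} with probability at least $1/2$. Here good means that every $h\in\ch$ consistent with the sample has error at most $\epsilon$. Let $F$ map a realizable sample of size $n_0s$ to the first hypothesis consistent with it, and map other samples to a fixed member of $\ch$.

Draw an $n_0\times Q$ array, where $Q$ is large in terms of $n_0$, $s$ and $\ell$. By Lemma~\ref{lem:box}, all its transversals are good with probability at least $2^{-Q^{n_0}}$. Fix such an array. A \emph{selection} $a=(a_1,\dots,a_{n_0})$ consists of $s$ columns in each row. Let $h_a$ be the value of $F$ on the selected entries, listed row by row from left to right. Every $h_a$ has error at most $\epsilon$.

\emph{Making the array homogeneous.} Color each choice of $s+1$ columns in every row by the following table. For each way of deleting one of these columns from every row, record which deleted entries are fitted by the hypothesis of the remaining selection. Theorem~\ref{thm:ramsey}(a) gives $s\ell+1$ columns in each row on which this table is constant. Set aside the last of them in each row, and rename the others $1,\dots,s\ell$.

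Let $a$ be a selection within the renamed columns, and let $v\in[s\ell]\setminus a_i$. Add $v$ to row $i$, and add the set-aside column to every other row. This shows that whether $h_a$ fits entry $(i,v)$ depends only on $i$ and on $g=|\{w\in a_i:w<v\}|$. Accordingly, we call \emph{gap} $g\in\{0,\dots,s\}$ of row $i$ \emph{fitted} or \emph{missed}.

\emph{Classifying the positions.} Position $p\in[s]$ of a row lies between gaps $p-1$ and $p$. Call it \emph{free} if both gaps are fitted, a \emph{chain position} if exactly one is, and a \emph{star position} if neither is. Divide each row into $s$ consecutive blocks of length $\ell$, and consider selections with one column in each block.

The hypothesis $h_a$ always fits the selected entries. So the block of a chain position behaves as a chain, after reversing it if necessary, and the block of a star position behaves as a star. The columns in different blocks can be selected independently. The blocks of the non-free positions therefore form a pattern of length $\ell$. It follows that there are at most $r$ non-free positions in the whole array, and at most $c$ chain positions.

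Suppose that $a$ and $a'$ differ only within the block of one free position. Then $h_a$ fits all entries of $a'$, and $h_{a'}$ fits all entries of $a$. Neither hypothesis can precede the other in the well-ordering, so $h_a=h_{a'}$. Changing the free positions one at a time gives an $r$-collision. Lemmas~\ref{lem:collision} and~\ref{lem:count} now give a proper $\epsilon$-fitting learner with $N^a(m)=O(m^r)$.

\emph{Excluding star positions.} Since $s>r$, every row has a free position, and hence a fitted gap. Suppose that a row also has a star position. It then has a maximal run of at least two missed gaps, and this run is adjacent to a fitted gap. After reversing the row if necessary, there is $p$ such that gap $p-1$ is fitted and gaps $p$ and $p+1$ are missed.

Fix the first $p-1$ selected columns at the left end of this row, and the last $s-p-1$ at the right end. Let the other two range over all pairs of the remaining $s\ell-s+2\ge\ell$ columns. The entries in these columns form a perforated chain. So if perforated chains have bounded length, our choice of $\ell$ excludes star positions, and the collision above is a $c$-collision.
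\end{proof}

\subsection{The Lower Bound}

We use the method of homogeneous sets that was developed for private learning of thresholds \citep{ABLMM}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:finite}]
Take a very long pattern of $c$ chains, with $z_{i,v}=(x_{i,v},y_{i,v})$. Color each tuple of pairs $(t_i<v_i)_{i\in[c]}$ by $(h_t(x_{i,v_i}))_{i\in[c]}\in\cy^c$, and apply Theorem~\ref{thm:ramsey}(a). Discard the first and last example of each row, and rename the columns. For $L$ as large as we wish, we obtain labels $b_i$, different from every $y_{i,v}$, such that for all $t\in\{0,\dots,L\}^c$ some hypothesis labels $x_{i,v}$ by $y_{i,v}$ for $v\le t_i$ and by $b_i$ for $v>t_i$.

Consider samples of length $m$ with distinct columns, whose entries have the form $(x_{i,v},y_{i,v})$ or $(x_{i,v},b_i)$. The \emph{type} $\tau$ of such a sample records the row of each entry, which of the two forms it has, and the rank of its column. Let $M\ge2m$ be a large even number. Ramsey's theorem for $(m+1)$-subsets gives a set $W$ of $cM$ columns with the following property. For a sample $T$ within $W$ and an unused $v\in W$, whether $\ca(T)(x_{i,v})=b_i$ depends only on $\tau$, on $i$, and on the number $g$ of sample columns below $v$. Denote this bit by $\Phi_\tau(i,g)$. Call an entry of row $i$ and rank $g$ \emph{active} if $\Phi_\tau(i,g-1)\ne\Phi_\tau(i,g)$.

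Split $W$ into consecutive blocks $W_1,\dots,W_c$ of size $M$. Take the uniform distribution on the points $x_{i,v}$ with $v\in W_i$, and a target whose $i$th threshold bisects $W_i$. The sample has distinct columns with probability tending to one as $M\to\infty$. If row $i$ has no active entry, the bit is constant on the unused columns of $W_i$, so the error is at least $(M/2-m)/(cM)$. Since $e_\ca(m)<1/(2c)$, for large $M$ some realizable sample has an active entry in every row. Fix its type $\tau$ and one active entry in each row.

Let $q=\lfloor m/(2c)\rfloor+1$. Replace each of the $c$ chosen entries by a group of $2q-1$ entries of the same row and form, consecutive both in the sample and in the order of columns. Assign columns from $W$ to all entries according to the resulting order. The new sample has length at most $2m$, and we pad it to that length. It is realizable, since in each row the columns of the first form still precede those of the second.

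Keeping one odd-numbered entry from each group gives $q^c$ subsequences of type $\tau$. If two of them differ in some group, an even-numbered entry lies between the two choices. Since the replaced entry was active, the two outputs differ on the instance of this even-numbered entry. Hence $\Pi^r_\ca(m)\ge q^c\ge(m/(2c))^c$. Corollary~\ref{cor:exponent} gives $j_\ch\ge c$.
\end{proof}

\begin{corollary}\label{cor:littlestone}
If $\ldim(\ch)<\infty$, then for every $\epsilon>0$ some proper $\epsilon$-fitting learner has bounded $N^a_\ca$. If $\ldim(\ch)=\infty$, then every learner has $\Pi^r_\ca(m)\ge m/2$ whenever $e_\ca(m)<1/2$.
\end{corollary}
\begin{proof}
If $c(\ch)\ge1$, binary search on the chains constructed above forces arbitrarily many online mistakes. So $\ldim(\ch)<\infty$ implies $c(\ch)=0$. Perforated chains then have bounded length, since taking $b=a+1$ turns one into a chain. Theorem~\ref{thm:finite} gives the first claim.

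For $y\in\cy$, let $\ch_y$ be the binary class of indicators of the sets $h^{-1}(y)$. Run an optimal online learner for each $\ch_y$, and predict a label whose learner says $1$, if there is one. Every mistake is a mistake of one of these learners, so $\ldim(\ch)\le\sum_y\ldim(\ch_y)$. If $\ldim(\ch)=\infty$, some $\ch_y$ therefore has infinite Littlestone dimension. By the theorem of Shelah and Hodges \citep[see][]{ABLMM}, such a class contains arbitrarily long families of thresholds. Hence $c(\ch)\ge1$, and the preceding proof applies with one row.
\end{proof}

The equivalence of finite Littlestone dimension and global stability is known \citep{ABLMM,SBG}. Theorem~\ref{thm:finite} contains it as the case of exponent zero.

\begin{example}
Affine halfspaces in $\mathbb Q^n$ have $O(m^n)$ restrictions to $m$ points, so $r\le n$. An affine function takes arbitrary values at $n$ affinely independent points of $\mathbb Q^{n-1}$, so the vertical lines over these points give $c\ge n$. The exponent is therefore $n$, and every positive integer occurs. In contrast, affine hyperplanes in $\mathbb Q^n$ also have classical growth $\Theta(m^n)$, but they have finite Littlestone dimension and exponent zero.
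\end{example}

\section{Learning with Infinitely Many Labels}\label{sec:infinite}

With finitely many labels, $j_\ch(\epsilon)$ stays bounded as $\epsilon\to0$. We now show that in general Theorem~\ref{thm:boost} is tight, even for the realizable growth function.

\begin{theorem}\label{thm:infinite}
For every $d\ge1$ there is a class $\ch_d$ of DS dimension $d$ such that, for every learner $\ca$ and all integers $m,s\ge1$,
\[
e_\ca(m)\le2^{-s/d-1}\quad\Longrightarrow\quad\Pi^r_\ca(m)\ge\Big(\frac m{2s}\Big)^s.
\]
\end{theorem}

The class comes from the clique versus independent set problem. \citet{AHHM} used this problem to construct partial concept classes, and \citet{Pabbaraju24} made those classes total by giving each hypothesis a private label. Their lower bounds concern the number of functions needed for all targets together. We need many functions for a single target, and we obtain them from Theorem~\ref{thm:ramsey}(c). For other uses of Ramsey theory with partial classes, see \citet{BKT}.

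Let $V$ be the disjoint union of one copy of every finite ordered graph, placed one after another. A \emph{split pair} $P=(K,J)$ consists of a finite clique $K$ and a finite independent set $J$ of $V$, disjoint from each other. Let $g_P$ take the label $1$ on $K$, the label $0$ on $J$, and the label $P$ elsewhere. The class $\ch_d$ has domain $[d]\times V$, and consists of the functions $(i,v)\mapsto g_{P_i}(v)$ for all split pairs $P_1,\dots,P_d$. We call $i$ the \emph{layer} of $(i,v)$.

\begin{lemma}
The DS dimension of $\ch_d$ is $d$.
\end{lemma}
\begin{proof}
A set with one instance in each layer carries all binary labelings, so the dimension is at least $d$. Suppose there is a pseudo-cube on more than $d$ instances. Two of the instances share a layer. Fixing the other coordinates at their values in one of its vectors gives a pseudo-cube on these two instances. It cannot use a label $P$, since that label determines the other coordinate. So it equals $\{0,1\}^2$. But adjacent vertices cannot both have label $0$, and non-adjacent vertices cannot both have label $1$.
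\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Choose $M\ge2m$ with $1-(m+1)^2/M>2^{-1/d}$.

\emph{Making the learner homogeneous.} Consider samples $T=(((i_p,v_p),y_p))_{p=1}^m$ with distinct vertices and labels in $\{0,1\}$. The \emph{type} $\tau$ of $T$ records the layers, the labels, the relative order of $v_1,\dots,v_m$, and the edges among them. Describe a test instance $(i,v)$ with a new vertex by $(i,g,e)$. Here $g$ is the number of sample vertices below $v$, and $e\in\{0,1\}^m$ indicates which $v_p$ are adjacent to $v$.

Color each $(m+1)$-subset of $V$ by a finite table. For every way of arranging it into a sample and a test vertex, and of assigning layers and binary sample labels, the table records whether $\ca$ predicts $1$. Let $B$ be a finite ordered graph containing every ordered graph on at most $M$ vertices. By Theorem~\ref{thm:ramsey}(c), $V$ contains a copy of $B$ in which the indicator of $\ca(T)(i,v)=1$ is a function $\Phi_\tau(i,g,e)$. All graphs below are embedded in this copy.

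Call $p\in[m]$ \emph{relevant} for $\tau$ if flipping $e_p$ changes $\Phi_\tau(i,g,e)$ for some $(i,g,e)$. Then $\Phi_\tau$ depends on $e$ only through the relevant coordinates.

\emph{Some realizable type has at least $s$ relevant positions.} Take $M$ ordered vertices. Give each an independent uniform layer and an independent uniform binary label. Two vertices with the same layer and the same label are joined if that label is $1$, and are not joined if it is $0$. Every other pair is joined independently with probability $1/2$. For every outcome, the uniform distribution on the resulting $M$ examples is realizable.

Draw $m$ training examples and a test example. Their vertices are distinct with probability at least $1-(m+1)^2/M$. Condition on a choice of distinct vertices, on the type $\tau$, and on the test layer $i$. The test label $y$ is uniform. Given $y$, we have $e_p=y_p$ whenever $i_p=i$ and $y_p=y$, and the other coordinates of $e$ are independent fair bits.

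Let $u_i$ be the number of relevant positions in layer $i$, and let $\mathcal E$ be the event that $e_p=y_p$ at all of them. For either value of $y$, this event has probability at least $2^{-u_i}$. Given $\mathcal E$, the relevant coordinates of $e$ have the same distribution for both values of $y$. So $\Phi_\tau=1$ with the same probability $\theta$ in both cases, and the probability of error is at least
\[
\tfrac12\,2^{-u_i}\big(\theta+(1-\theta)\big)=2^{-u_i-1}.
\]
The test layer is uniform and independent of $\tau$. By convexity, averaging over it gives error at least $2^{-u/d-1}$, where $u=\sum_iu_i$. If every realizable type had $u\le s-1$, we would get
\[
e_\ca(m)\ge\Big(1-\frac{(m+1)^2}M\Big)2^{-(s-1)/d-1}>2^{-s/d-1},
\]
contrary to the assumption. Fix a realizable type $\tau$ and $s$ of its relevant positions.

\emph{Constructing the double sample.} Let $q=\lfloor m/(2s)\rfloor+1$. In a sample of type $\tau$, replace each of the $s$ chosen entries by a group of $q$ twins. The twins are consecutive in the sample and in the vertex order. They inherit the layer, the label and the adjacencies of the original entry, and they are joined to each other exactly when their label is $1$. Each remaining entry forms a group of size one. In every layer, the vertices labeled $1$ and $0$ still form a split pair, and these pairs define a target in $\ch_d$.

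For each chosen position $p$, fix $(i,g,e)$ witnessing its relevance, and add $q-1$ new test vertices in layer $i$. Place them after the first $g$ groups in the vertex order and before the others. Join them to all of group $p'\ne p$ if $e_{p'}=1$, and to none of it otherwise. Within group $p$, join the $l$th test vertex only to the $l$th twin. Append these instances to the sample, with the labels given by the target. The total length is $m+2s(q-1)\le2m$, so the graph embeds in $B$. Pad the sample to length $2m$.

Choosing one entry from each group gives $q^s$ subsequences of type $\tau$. The prediction on the $l$th test vertex of $p$ tells whether the $l$th twin of $p$ was chosen, whatever the choices in the other groups. So the $q^s$ outputs have distinct restrictions to the sample, and $q>m/(2s)$.
\end{proof}

\begin{corollary}\label{cor:infinite}
The class $\ch_d$ has the following properties.
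\begin{enumerate}
\item For $\epsilon\le1/8$, $j_{\ch_d}(\epsilon)=\Theta(d\ln(1/\epsilon))$.
\item No learner that learns $\ch_d$ has polynomially bounded $\Pi^r_\ca$.
\item For $m$ large in terms of $d$, the least value of $\ln\Pi^r_\ca(m)$ over $0$-fitting learners is $\Theta(d\ln^2m)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:integer} and~\ref{thm:infinite}, $j_{\ch_d}(\epsilon)\ge s$ whenever $\epsilon<2^{-s/d-1}$. Together with Theorem~\ref{thm:boost}, this gives the first claim. The second follows from Theorem~\ref{thm:infinite} by taking $s$ arbitrarily large. For the third, the upper bound is Theorem~\ref{thm:boost} with $\epsilon=1/(2m)$. For the lower bound we may assume $\ln\Pi^r_\ca(m)\le\sqrt m$. Lemma~\ref{lem:double} then gives $e_\ca(m)\le\sqrt2\,m^{-1/4}$, and Theorem~\ref{thm:infinite} applies with $s=\lfloor\frac d5\log_2m\rfloor$.
\end{proof}

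A compression scheme that keeps at most $t$ examples and $t$ extra bits gives a $0$-fitting learner with $\ln\Pi^r_\ca(m)=O(t\ln m)$. The third claim thus extends the compression lower bound of \citet{Pabbaraju26} to arbitrary consistent learners. It also limits the double sampling method. The optimal error for $\ch_d$ is $O(d/m)$, but a bound of order $\ln(\Pi^r_\ca(m))/m$ is $\Omega(d\ln^2(m)/m)$ for every consistent learner.

\section{Discussion}\label{sec:discussion}

We have determined which rates are possible for the least number of hypotheses that a learner must consider. At every fixed accuracy they are the integer powers of the sample size. The reason is that a learner can be made homogeneous on an array of examples. Each example then either has no effect on the output, or multiplies the number of outputs by a factor of order $m$. The constants in our upper bounds come from Ramsey's theorem and are very large, and the learners are not computationally efficient.

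Two questions remain open. First, Theorem~\ref{thm:integer} counts hypotheses, while $\Pi_\ca$ counts their restrictions to the sample. For $\Pi_\ca$ we have proved the jump from bounded to linear growth for all classes. We have also proved that the two optimal exponents agree when $k<\infty$ and $j_\ch=c(\ch)$. We do not know whether they always agree.

Second, we do not have a combinatorial formula for $j_\ch$ for every class with finitely many labels. In a perforated chain, the first consistent hypothesis may fit an example as an isolated exception, and then depend on that example. We expect that a better learner can avoid this.

\begin{conjecture}
Every class with finitely many labels and finite Natarajan dimension satisfies $j_\ch=c(\ch)$.
\end{conjecture}

By Theorem~\ref{thm:finite}, the conjecture would also settle the first question for finitely many labels.

\end{document}
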